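# Fair Principal Components for Two Groups, from One Quadratic Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fair-PC problem asks for a direction that minimizes the largest loss of variance among several groups. Matakos, Ciaperoni and Mannila showed that, for two groups, it satisfies strong duality and can be solved by Brent's method in time $\mathcal O(n^2\log(1/\varepsilon))$, when a leading eigenvector is charged $\mathcal O(n^2)$. We prove both claims by one short calculation. The two eigenvectors at the ends of the root finder's last interval define a quadratic equation with a root of each sign. One of these roots gives a direction with equal losses and a duality gap of the order of the interval's length. The proof uses no derivatives, convexity theorems or limits of eigenvectors, and it needs no assumption on the spectrum.

## 1 Introduction

Principal component analysis (PCA) summarizes data by its directions of largest variance. When the data consist of several groups, such a direction may serve one group much better than another. Matakos, Ciaperoni and Mannila [1] therefore define a *fair principal component* as a direction that minimizes the worst group's loss, and they build nested subspaces from such directions.

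Their main result [1, Theorem 7.2] concerns two groups. It says that this non-convex problem has no duality gap, and that a one-dimensional root search solves it efficiently. The search mixes the two covariance matrices with weights $\mu$ and $1-\mu$, and looks for a mixture whose leading eigenvector gives both groups the same loss. The proof combines an equal-loss theorem, the KKT conditions, and the first and second derivatives of the leading eigenvalue. It assumes a simple spectrum.

A small example shows the obstacle in general. Take the covariance matrices $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$. The optimal loss is $1/2$, attained on the diagonals. Yet for every $\mu\ne1/2$ the leading eigenvector is a coordinate axis, with loss $1$. So a nearly optimal weight need not give a nearly optimal direction. However, the search sees *both* axes, one at each end of its interval, and their sum points in an optimal direction. Our proof shows that a combination of the two end vectors always works.

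This paper makes two contributions.

- We prove the algorithmic guarantee directly, by checking the signs of three terms. Strong duality follows by letting the tolerance tend to zero, so it needs no proof of its own.
- We remove the simple-spectrum assumption. The two-group equal-loss theorem, which is an input to the proof in [1], becomes a consequence.

Section 2 compares earlier proofs, and Sections 3 and 4 set up the problem. Section 5 gives the algorithm and the theorem, and Sections 6 and 7 discuss their scope. The complete proof is in Appendices A.1 and A.2.

## 2 Related Work

The duality statement is classical, and our ingredients have precedents in several areas.

**Min-Max Fair PCA.** Samadi et al. [2] introduced the min-max formulation. Tantipongpipat et al. [3] proved that its semidefinite relaxation is exact for two groups, by bounding the rank of extreme points. Shen et al. [4] obtained the eigenvalue dual from the convexity of the joint numerical range and Sion's minimax theorem, with a separate argument for $n=2$. The last two results cover every target rank.

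**Pairs of Quadratic Forms.** Yuan's lemma [5, Lemma 2.3] says that if the maximum of two quadratic forms is nonnegative, then some convex combination of them is positive semidefinite. This implies the duality half of the theorem. The lemma can be derived from Dines' convexity theorem or from semidefinite rank reduction [6, 8], or from analytic eigenvalue curves [7].

The most elementary proof we know is Yuan's own (see also [6]). It takes limits of eigenvectors to locate a critical weight, and then uses connectedness inside the eigenspace at that weight. It is short, but it says nothing about a weight that is only close to critical, which is all that a root finder supplies. Our argument is a finite version of it, in which the two vectors need not belong to one eigenspace.

**Bisection with Eigenvectors.** The closest earlier work is the trust-region algorithm of Hazan and Koren [9]. They bisect on the weight by comparing two quadratic forms, and keep the vectors from both ends of the interval. We use the same idea. They then apply Sion's theorem and a linear program to obtain a rank-two solution of a semidefinite relaxation, and round it by the rotation of Sturm and Zhang [10]. An outer search finds the optimal value. We replace all of these later steps by a choice between two roots.

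**Choosing Between Two Roots.** Intersecting a line with the zero set of an indefinite form is an old device, familiar from the Kreĭn–Šmul'jan theorem (see [11]). Choosing the better intersection point also appears in the rounding steps of Moré and Sorensen [12] and of Wang and Kılınç-Karzan [13, Remark 4]. Our observation is that this device, applied directly to the two end vectors, proves the whole theorem. None of the results in this section is used in the proof.

## 3 Preliminaries

**Notation.** The groups are real matrices $\mathbf A_1,\mathbf A_2$ with $n$ columns. We write
$$s_i=\lambda_{\max}(\mathbf A_i^\top\mathbf A_i),\qquad s=\max(s_1,s_2),\qquad \mathbf A(\mu)=\mu\mathbf A_1^\top\mathbf A_1+(1-\mu)\mathbf A_2^\top\mathbf A_2 .$$
We need one fact about a symmetric matrix: the extreme values of its quadratic form on the unit sphere are its extreme eigenvalues, attained exactly at the corresponding eigenvectors.

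**Cost Model.** We count time as in [1, Section 6], where one leading eigenpair of an $n\times n$ matrix costs $\mathcal O(n^2)$. Arithmetic is exact, and the matrices $\mathbf A_i^\top\mathbf A_i$ are formed in advance.

**Brent's Method.** A *bracket* for a function $q$ is an interval $[a,b]$ with $q(a)>0>q(b)$. A step of Brent's method [14, Chapter 4] evaluates $q$ at an interior point, chosen by interpolation or by bisection. It stops if the value is zero, and otherwise replaces the endpoint of the same sign. This preserves a bracket even if $q$ is discontinuous.

Let $\varepsilon\in(0,1)$ be the target length and $N=\lceil\log_2(1/\varepsilon)\rceil$. Interpolation can be slow on adversarial functions [15], so we impose a cap: after $N$ steps, only bisection is allowed. Starting from $[0,1]$, the method then makes at most $2N+2$ evaluations. Appendix B.1 treats the method without the cap.

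## 4 The Fair-PC Problem

Put $\mathbf H_i=s_i\mathbf I-\mathbf A_i^\top\mathbf A_i$. The loss of group $i$ at a unit vector $\mathbf v$ is
$$h_i(\mathbf v)=s_i-\|\mathbf A_i\mathbf v\|^2=\mathbf v^\top\mathbf H_i\mathbf v\in[0,s].$$
We call $\mathbf v$ *balanced* if $h_1(\mathbf v)=h_2(\mathbf v)$.

**Problem 1 (Fair-PC).** Minimize $\mathcal L(\mathbf v)=\max\{h_1(\mathbf v),h_2(\mathbf v)\}$ over unit vectors $\mathbf v\in\mathbb R^n$.

**The Dual Problem.** Let $\mathbf D=\mathbf H_1-\mathbf H_2$ and
$$\mathbf H(\mu)=\mu\mathbf H_1+(1-\mu)\mathbf H_2=\mathbf H_2+\mu\mathbf D .$$
For two groups, the dual in [1] takes the following form.

**Problem 2 (Fair-PC-Dual).** Maximize, over $\mu\in[0,1]$,
$$g(\mu)=\mu s_1+(1-\mu)s_2-\lambda_{\max}(\mathbf A(\mu))=\min_{\|\mathbf v\|=1}\mathbf v^\top\mathbf H(\mu)\mathbf v .$$

Denote the two optimal values by $z^*$ and $g^*$. Let $\mathbf v(\mu)$ be any unit leading eigenvector of $\mathbf A(\mu)$, so that it attains the last minimum. As in [1], the root finder is applied to the difference of the two losses,
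$$q(\mu)=\mathbf v(\mu)^\top\mathbf D\,\mathbf v(\mu).$$
Two facts follow from the definitions (see Appendix A.1).

**Property 1.** *Let $\mathbf v$ be a unit vector and $\mu\in[0,1]$.*

*(a) We have $g(\mu)\le\mathbf v^\top\mathbf H(\mu)\mathbf v\le\mathcal L(\mathbf v)$, with equality on the right if $\mathbf v$ is balanced. In particular, $g^*\le z^*$.*

*(b) We have $|q(\mu)|\le s$ and $q(0)\ge0\ge q(1)$.*

## 5 Algorithm and Analysis for Two Groups

**Algorithm.** By Property 1(b), either $q$ vanishes at $0$ or $1$, or $[0,1]$ is a bracket. We run the root search of [1] and then combine the two end vectors.

> **Algorithm 1: Two-group Fair-PC**
>
> 1. Apply Brent's method to $q$ on $[0,1]$ until the bracket $[a,b]$ has length at most $\varepsilon$. If any evaluation gives $q(\mu)=0$, return $\mathbf v(\mu)$ and $\mu$.
> 2. Set $\mathbf x=\mathbf v(a)$ and $\mathbf y=\mathbf v(b)$. Let $\mu\in\{a,b\}$ have the larger value of $g$.
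> 3. Find the two roots $t$ of $(\mathbf x+t\mathbf y)^\top\mathbf D(\mathbf x+t\mathbf y)=0$.
> 4. Normalize the two vectors $\mathbf x+t\mathbf y$. Return the one with the smaller loss $\mathcal L$, together with $\mu$.

**Theoretical Analysis.** The next statement is the main theorem of [1], with an explicit error bound.

**Theorem 5.1.** *For any two groups and any $\varepsilon\in(0,1)$, Algorithm 1 runs in time $\mathcal O(n^2\log(1/\varepsilon))$ and returns a unit vector $\mathbf v$ and a weight $\mu\in[0,1]$ such that*
$$h_1(\mathbf v)=h_2(\mathbf v)\le g(\mu)+\varepsilon s. \tag{1}$$
*Consequently $z^*=g^*$, and both $\mathcal L(\mathbf v)$ and $g(\mu)$ are within $\varepsilon s$ of this value.*

The factor $s$ is the scale of the data. Running the algorithm with tolerance $\varepsilon/\max(1,s)$ gives absolute error at most $\varepsilon$.

**Proof Sketch.** Let $c$ be the right side of (1). Because the bracket is short, the form $\mathbf H(a)-c\mathbf I$ is nonpositive at both $\mathbf x$ and $\mathbf y$. The roots in Step 3 have opposite signs, so one of them also makes the cross term nonpositive. That root gives a balanced vector of loss at most $c$. Appendix A.2 writes this out.

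The description of the exact optimum in [1] now follows (see Appendix A.3).

**Corollary 5.2.** *If $\mathbf v^*$ solves Problem 1 and $\mu^*$ solves Problem 2, then $\mathbf v^*$ is balanced and is a leading eigenvector of $\mathbf A(\mu^*)$.*

## 6 Limitations

Here, as in [1], the $\mathcal O(n^2)$ cost of an eigenpair is a convention. Independently of it, Theorem 5.1 bounds the work by $2N+2$ eigenpair computations and $\mathcal O(n^2N)$ further operations. The cost of an eigenvector cannot be avoided, since for $\mathbf A_1=\mathbf A_2$ the problem is to find one. Appendix B.2 gives a bound with an actual eigensolver. The proof is also specific to two groups, because one scalar $t$ can in general balance only two losses.

## 7 Conclusion

For two groups, a bracket of length $\varepsilon$ yields a balanced direction with duality gap at most $\varepsilon s$. This one estimate proves both strong duality and the correctness of the root-finding algorithm, including when eigenvalues are repeated.

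# Appendix

## A Proofs

### A.1 Proof of Property 1

(a) The left inequality is the definition of $g$. The middle term equals $\mu h_1(\mathbf v)+(1-\mu)h_2(\mathbf v)$, an average of the two losses, which gives the rest.

(b) Both losses lie in $[0,s]$, and $h_2(\mathbf v(0))=h_1(\mathbf v(1))=0$. ∎

### A.2 Proof of Theorem 5.1

If Step 1 finds $q(\mu)=0$, then $\mathbf v(\mu)$ is balanced and has loss $g(\mu)$, so (1) holds.

Otherwise put $c=g(\mu)+\varepsilon s$ and $\mathbf Q=\mathbf H(a)-c\mathbf I$. Since $\mathbf H(a)=\mathbf H(b)-(b-a)\mathbf D$ and $(b-a)|q(b)|\le\varepsilon s$,
$$\mathbf x^\top\mathbf Q\mathbf x=g(a)-c\le0,\qquad \mathbf y^\top\mathbf Q\mathbf y=g(b)-(b-a)q(b)-c\le0 .$$
The equation in Step 3 is
$$q(a)+2t\,\mathbf x^\top\mathbf D\mathbf y+t^2q(b)=0 .$$
As $q(a)>0>q(b)$, it has one positive and one negative root, and $\mathbf x,\mathbf y$ are not parallel. Hence both vectors $\mathbf x+t\mathbf y$ are nonzero and normalize to balanced vectors. One of the two roots satisfies $t\,\mathbf x^\top\mathbf Q\mathbf y\le0$. For this root, $\mathbf w=\mathbf x+t\mathbf y$ satisfies
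$$\mathbf w^\top\mathbf Q\mathbf w=\mathbf x^\top\mathbf Q\mathbf x+2t\,\mathbf x^\top\mathbf Q\mathbf y+t^2\,\mathbf y^\top\mathbf Q\mathbf y\le0 .$$
By Property 1(a), the loss of $\mathbf w/\|\mathbf w\|$ is $\mathbf w^\top\mathbf H(a)\mathbf w/\|\mathbf w\|^2\le c$. Step 4 returns a balanced vector that is no worse, which proves (1).

Thus
$$g(\mu)\le g^*\le z^*\le\mathcal L(\mathbf v)\le g(\mu)+\varepsilon s .$$
This gives the accuracy claims, and $z^*=g^*$ because $\varepsilon$ is arbitrary. Finally, each of the at most $2N+2$ evaluations costs $\mathcal O(n^2)$, as do Steps 2–4. ∎

### A.3 Proof of Corollary 5.2

Since $z^*=g^*$, both inequalities of Property 1(a) are equalities at $(\mathbf v^*,\mu^*)$. The first makes $\mathbf v^*$ a leading eigenvector of $\mathbf A(\mu^*)$. If $0<\mu^*<1$, the second forces equal losses. If $\mu^*\in\{0,1\}$, then $z^*=g(\mu^*)=0$, and both losses vanish. ∎

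## B Variants of the Algorithm

The proof of Theorem 5.1 does not depend on this appendix.

### B.1 Brent's Method Without the Cap

The proof of (1) applies to any bracket of length at most $\varepsilon$, so the cap affects only the number of steps. The logarithmic count holds without the cap in two settings.

First, one may apply the unmodified method to $\operatorname{sign}q$. Brent's procedure bisects whenever its last step has not reduced the absolute function value [14, Chapter 4]. On $\operatorname{sign}q$ it therefore always bisects, and takes at most $N$ steps on every input.

Second, one may apply it to $q$ itself under the assumption of [1] that the leading eigenvalue of each $\mathbf A(\mu)$ is simple. Brent's method converges superlinearly to a simple zero of a continuously differentiable function [14, Chapter 4]. By the next lemma, it then takes $\mathcal O(\log(1/\varepsilon))$ steps on each fixed input.

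**Lemma B.1.** *Under this assumption, if $q(0)>0>q(1)$, then $q$ is analytic and has exactly one zero in $[0,1]$, which is simple.*

*Proof.* A simple eigenvalue and a suitably signed unit eigenvector depend analytically on $\mu$ [17]. Differentiating $(\mathbf H-g\mathbf I)\mathbf v=0$ gives
$$(\mathbf H-g\mathbf I)\mathbf v'=g'\mathbf v-\mathbf D\mathbf v,$$
and multiplying by $\mathbf v^\top$ gives $g'=q$. So at a zero $\mu_0$ of $q$,
$$q'=2\mathbf v'^\top\mathbf D\mathbf v=-2\mathbf v'^\top(\mathbf H-g\mathbf I)\mathbf v'\le0 .$$
As $\mathbf H-g\mathbf I$ is positive semidefinite, equality would force $\mathbf D\mathbf v=0$. Then $g(\mu_0)$ would be an eigenvalue of every $\mathbf H(\mu)$. By simplicity $g$ would be constant near $\mu_0$, and by analyticity $q\equiv0$, a contradiction. Hence $q'<0$ at every zero, and there is exactly one. ∎

### B.2 Approximate Eigenvectors

Suppose the eigensolver only returns a unit vector $\mathbf v(\mu)$ whose Rayleigh quotient is at least $\lambda_{\max}(\mathbf A(\mu))-\eta$. Replace $s_1,s_2$ by the quotients obtained at $\mu=1,0$, and mark the resulting quantities with a tilde. Return $\mathbf v(0)$ if $\tilde q(0)\le0$, or $\mathbf v(1)$ if $\tilde q(1)\ge0$. Otherwise run Algorithm 1 with the perturbed quantities, omitting the output weight.

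**Lemma B.2.** *The returned vector has loss at most $z^*+\varepsilon s+3\eta$.*

*Proof.* We have $\tilde h_i\le h_i\le\tilde h_i+\eta$ and $|\tilde q|\le s+\eta$. At every evaluated weight,
$$\mathbf v(\mu)^\top\tilde{\mathbf H}(\mu)\mathbf v(\mu)\le g(\mu)+\eta\le z^*+\eta .$$
On any early return, the left side equals $\tilde{\mathcal L}(\mathbf v(\mu))$. Otherwise put $c=z^*+\eta+\varepsilon(s+\eta)$. The form $\tilde{\mathbf H}(a)-c\mathbf I$ is nonpositive at $\mathbf x$ and $\mathbf y$, so the choice of root in Appendix A.2 gives $\tilde{\mathcal L}(\mathbf v)\le c$. In both cases $\mathcal L(\mathbf v)\le c+\eta\le z^*+\varepsilon s+3\eta$. ∎

For a symmetric matrix of norm at most $s$, the randomized Lanczos method achieves error $\eta$ with probability at least $1-\delta$ in time $\mathcal O(n^2\sqrt{s/\eta}\,\log(n/\delta))$ ([16]; see [9, Lemma 8]). Take $\eta=\varepsilon s$ and apply a union bound over the evaluations. With probability at least $1-\delta$, we obtain loss at most $z^*+4\varepsilon s$ in time $\mathcal O(n^2\varepsilon^{-1/2}N\log(nN/\delta))$.
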